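\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,enumitem,booktabs,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\link}{\mathrm{link}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Split}{\texttt{Split}}
\newcommand{\Build}{\texttt{Build}}

\title{On the Sample Complexity of Privately and Efficiently Learning\\ Graphical Models of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
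\maketitle

\begin{abstract}
We study the task of learning, in KL divergence, a distribution on $d$ discrete variables that factorizes over an unknown graph of constant treewidth. Beyond trees, the known polynomial-time guarantees require a non-degeneracy assumption and a sample at least quadratic in $d$, even without privacy. We give a polynomial-time algorithm that needs no such assumption. It reaches error $\alpha$ from $\tO(d/\alpha)$ samples without privacy, from $\tO(d^{1.5}/(\alpha\eps))$ samples under approximate differential privacy, and from $\tO(d^2/(\alpha\eps))$ samples under pure differential privacy. If the low-order marginals are bounded away from zero, the second bound improves to $\tO(d/\alpha+d/(\eps\sqrt\alpha))$. All four bounds are optimal up to logarithmic factors, even among inefficient learners. The algorithm splits the variables recursively, so that both the error and the privacy cost of a split depend on the number of variables being split rather than on $d$. It outputs a model of constant treewidth with hidden variables.
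\end{abstract}

\section{Introduction}

A generative model fitted to personal records can reveal the records it was fitted to. Differential privacy prevents this by requiring that the law of the published model barely change when one record is replaced.

\begin{definition}[\citealp{DMNS06}]
Two datasets of the same size are \emph{neighbors} if they agree in all but one record. An algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[\mathcal M(D)\in E]\le e^{\eps}\Pr[\mathcal M(D')\in E]+\delta$
for all neighbors $D,D'$ and all events $E$. Privacy is called \emph{pure} if $\delta=0$ and \emph{approximate} otherwise.
\end{definition}

Graphical models of small treewidth, also called thin junction trees, are the standard family of high-dimensional distributions in which exact inference is efficient. For this reason they underlie several methods for generating private synthetic data \citep{CXZX15,MMS21}. In these applications the graph is unknown, and it has to be chosen from the sensitive data as well.

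\begin{question}{\em
How many samples does a private polynomial-time algorithm need in order to learn a distribution of bounded treewidth whose graph is unknown?}
\end{question}

\subsection{Existing and New Results}

Let $d$ be the number of variables. In the introduction we treat the alphabet size $k$ and the treewidth $w$ as constants.

Trees, the case $w=1$, are well understood without privacy. The algorithm of \citet{CL68} maximizes the likelihood by computing a maximum spanning tree. \citet{BGPV21} showed that it reaches KL error $\alpha$ from $\tO(d/\alpha)$ samples, and \citet{DP21} proved the corresponding bound in total variation for binary variables. For larger $w$, a nearly linear sample suffices if exponential time is allowed \citep{BCD20,BGJSV24}.

Efficient learning is harder, since maximizing the likelihood is NP-hard already for $w=2$ \citep{Sre03}. \citet{NB04} reduced learning to computing mutual informations of large sets of variables. \citet{CG07} showed that sets of constant size are enough. Their algorithm runs in polynomial time, but its guarantee assumes strong dependencies inside the cliques and needs a sample at least quadratic in $d$. Efficient learners for polytrees \citep{CYBC24} and for chordal Bayesian networks \citep{BGJSV24} are given the undirected graph as input. Methods for general Markov random fields \citep{AKN06,KM17} assume bounded interactions.

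With privacy, \citet{KLSU19} learn product distributions efficiently from a nearly optimal sample. Private spanning tree algorithms \citep{MMS21,PRWZ25} lose about $d^{1.5}/(\eps n)$ in the Chow--Liu objective on $n$ samples, and are specific to $w=1$. \citet{ZKKW20} recover the parameters or the graph of a Markov random field with bounded interactions. Among the generic tools, private hypothesis selection \citep{BKSW19} takes exponential time here, and the reduction of \citet{AABKLMS26} turns a sample size linear in $d$ into a cubic one.

To our knowledge, then, no polynomial-time learner with $o(d^2)$ samples was known for any $w\ge2$, with or without privacy.

\begin{question}{\em
Can distributions of every constant treewidth be learned in polynomial time at the statistically optimal rate, with no assumption on their parameters?}
\end{question}

We show that they can.

\begin{theorem}[informal]\label{thm:informal}
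A polynomial-time algorithm learns every distribution of constant treewidth to expected KL error $\alpha$ with the following sample sizes. Each is optimal up to logarithmic factors.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
No privacy & $\tO(d/\alpha)$\\
Approximate privacy & $\tO(d^{1.5}/(\alpha\eps))$\\
Approximate privacy, low-order marginals bounded below & $\tO(d/\alpha+d/(\eps\sqrt\alpha))$\\
Pure privacy & $\tO(d^2/(\alpha\eps))$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The theorem covers polytrees and chordal Bayesian networks of bounded in-degree whose undirected graph is unknown (Remark~\ref{rem:examples}). By Pinsker's inequality, the third row gives total variation error $\alpha$ from $\tO(d/\alpha^2+d/(\alpha\eps))$ samples. This is the rate of \citet{KLSU19} for product distributions.

\subsection{Baseline Construction using Local Tests}

A distribution of treewidth $w$ has many \emph{separators}. These are sets $S$ of at most $w+1$ variables, given which the other variables fall into independent groups. The approach of \citet{CG07} is, in outline, the following.

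\begin{enumerate}[leftmargin=15pt]
\item For each candidate separator $S$:
\begin{enumerate}
\item Mark a constant-size set $R$ if, however $R$ is divided in two, the mutual information between the parts given $S$ exceeds a threshold $\eta$.
\item Join the variables of each marked set, and take connected components.
\end{enumerate}
\item Assemble a junction tree from the separators and their components.
\end{enumerate}

They show that the components are independent given $S$ up to an error of $O(d\eta)$. A junction tree has about $d$ separators, so the total error is $O(d^2\eta)$. Since $n$ samples cannot resolve mutual information below $1/n$, this analysis needs $n\ge d^2$. Privacy makes matters worse, because $d$ partitions of $d$ variables amount to $d^2$ decisions that depend on the data. Two natural repairs run into difficulties.

\paragraph{Failed Attempt \#1.}
Use balanced separators recursively, and inspect only the variables of the current piece. The sizes of all pieces add up to $O(d\log d)$, so one may hope for error $O(\eta\, d\log d)$. However, the earlier separators were only approximate, so a piece need not contain an exact separator of its own. Raising $\eta$ to absorb the inherited error multiplies the loss at every level. Nor can we treat a piece as just another distribution of small treewidth, because this property is lost under marginalization. For example, uniform bits conditioned on even parity have treewidth two once their partial sums are included. Without the partial sums, no small test detects any dependence among them.

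\paragraph{Failed Attempt \#2.}
To reduce the number of private decisions, select a whole partition with one run of the exponential mechanism. The error of that mechanism grows with the logarithm of the number of candidates. At the top of the recursion this corresponds to miscounting about $d/\eps$ records in a test, whereas the optimal rate allows only $\sqrt d/\eps$.

\subsection{Our Solution -- A Technical Overview}

We keep the recursion, but every split looks at \emph{all} $d$ variables. To split a piece $Y$, we allow a separator that lies outside $Y$, and we compute components in the graph on all the variables. Exact separators then always exist, and no error is inherited. The main observation is that the error still scales with the size of the piece.

\begin{lemma}[informal]
If components are computed on all $d$ variables with threshold $\eta$, then their intersections with any set $Y$ are independent given $S$, up to an error of $O(|Y|\eta)$.
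\end{lemma}

The reason is that $Y$ lies in a set of $O(|Y|)$ variables whose marginal again has constant treewidth. The algorithm does not know this set, but it has run all the tests that concern it.

A separator may now contain a variable that another branch of the recursion is responsible for generating. In that case the model samples a \emph{hidden copy} of the variable and uses it only in the current branch. By the data processing inequality, we may bound the error as though the copy were the variable itself.

For privacy, we publish neither the tests nor the components. We publish the separator and a sequence of merges among the variables of $Y$. Each merge is selected according to the threshold at which two variables become disconnected in the full graph. This number may depend on a long path outside $Y$, yet one record changes it by no more than it changes a single test.

\begin{lemma}[informal]
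A piece $Y$ can be split using $|Y|+1$ runs of the exponential mechanism, each with polynomially many candidates. The errors of these runs do not accumulate.
\end{lemma}

In total we compose $O(d\log d)$ mechanisms and incur error $O(\eta\,d\log d)$.

Several ingredients are known. The marking rule, and the idea of bounding the dependence of large sets through small ones, are due to \citet{CG07}. Our test statistic is a low-sensitivity counterpart of the conditional independence test of \citet{BGPV21}. The recursion follows approximation algorithms for the treewidth of a graph \citep{RS95,Reed92,BDDFLP16}, and the merging loop is a private version of Kruskal's algorithm, as in \citet{MMS21}.

\begin{remark}
Our learner is improper. Its output is a marginal of a model of treewidth at most $5w+4$, so sampling and exact inference take time linear in $d$. We do not obtain the optimal dependence on the alphabet: our bound contains $k^{5(w+1)}$, while a model has about $dk^{w+1}$ parameters. In total variation we do not claim optimality for distributions with arbitrarily small marginal probabilities.
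\end{remark}

\section{Preliminaries}

\paragraph{Notations.}
Let $V=\{1,\dots,d\}$ and let $\Sigma$ be an alphabet of size $k$. We assume $d,k\ge2$, $w\ge1$ and $n\ge3$, and we put $b=w+1$. The dataset consists of $n$ independent draws from a distribution $P$ on $\Sigma^V$, and $X$ denotes a further draw. For sets of variables we write $H(R\mid S)$ for the entropy $H(X_R\mid X_S)$, and $I(J;K\mid S)$ for the conditional mutual information. Both always refer to $P$ and use natural logarithms. The error of a hypothesis $Q$ is $\KL(P\|Q)=\E\ln(P(X)/Q(X))$. For an assignment $r$ to some of the variables, $p_r$ is its probability under $P$, and $N_r$ is the number of records that agree with it.

\begin{definition}[Treewidth]
A \emph{tree decomposition} is a tree $T$ with a \emph{bag} $C_t\subseteq V$ at each node $t$, such that the nodes whose bags contain any given variable form a nonempty subtree. The distribution $P$ has \emph{treewidth at most $w$} if $P(x)=\prod_t\psi_t(x_{C_t})$ for some functions $\psi_t\ge0$ and some tree decomposition with bags of size at most $b$.
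\end{definition}

For a component of $T-t$, the variables that appear in its bags but not in $C_t$ form a \emph{side} of $t$. The sides of $t$ partition $V\setminus C_t$.

\begin{fact}\label{fact:markov}
(a) For every node $t$ and every $S\subseteq V$, the sides of $t$ are mutually independent given $X_{C_t\cup S}$.
(b) For every $Z\subseteq V$ there is a node each of whose sides contains at most $|Z|/2$ elements of $Z$.
\end{fact}

Part (a) holds because, once $x_{C_t\cup S}$ is fixed, each factor involves at most one side. For (b), place each element of $Z$ at one node whose bag contains it, and take a centroid of the resulting weighted tree.

\begin{definition}[Balance]
For $\gamma\ge0$, the distribution $P$ is \emph{$\gamma$-balanced} if $p_r\ge\gamma$ for every assignment $r$ to at most $5b$ variables.
\end{definition}

Every distribution is $0$-balanced, and we then read $1/\gamma$ as $\infty$. The algorithm is not told $\gamma$.

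The \emph{sensitivity} of a statistic is its largest change between neighboring datasets.

\begin{fact}[\citealp{DMNS06,MT07,DRV10}]\label{fact:dp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Adding independent Laplace noise of scale $2/\eps_0$ to every cell of a histogram is $(\eps_0,0)$-private.
\item Given $L$ candidates with scores of sensitivity at most $\Delta$, the \emph{exponential mechanism} picks one with probability proportional to $\exp(\eps_0\cdot\mathrm{score}/(2\Delta))$. It is $(\eps_0,0)$-private. The chosen score is within $2\Delta a/\eps_0$ of the maximum, except with probability at most $Le^{-a}$.
\item An adaptive composition of at most $m$ mechanisms, each $(\eps_0,0)$-private, is $(m\eps_0,0)$-private. For every $\delta\in(0,1)$ it is also $\big(\eps_0\sqrt{2m\ln(1/\delta)}+m\eps_0(e^{\eps_0}-1),\,\delta\big)$-private.
\end{enumerate}
\end{fact}

\section{The Algorithm}

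The algorithm takes a per-step privacy parameter $\eps_0\in(0,1]$ and a confidence parameter $\beta\in(0,1)$. Set
\[
m=\lceil 2d(\log_2d+8b+5)\rceil,\qquad
\Lambda=\ln\frac{4m(dk+1)^{5b}}{\beta},\qquad
\tau=\frac{32\Lambda}{\eps_0}.
\]
Every exponential mechanism below uses $\eps_0$ and $\Delta=16$.

Let $S,J,K\subseteq V$ be disjoint, with $|S|\le b$, with $J$ and $K$ nonempty, and with $|J|+|K|\le 2b$. For assignments $s,u,v$ to these three sets, let $M_{suv}=N_{su}N_{sv}/N_s$, or $0$ if $N_s=0$. This is the count predicted by conditional independence. Our test statistic is the largest deviation from it that sampling noise does not explain:
\[
\mathrm{dev}(J,K\mid S)=\max_{s,u,v}\Big(|N_{suv}-M_{suv}|-6\sqrt{\Lambda(N_{suv}+M_{suv}+\Lambda)}\Big)_+ .
\]
For $R\subseteq V\setminus S$ with $2\le|R|\le2b$, let $g_S(R)$ be the minimum of $\mathrm{dev}(J,K\mid S)$ over all partitions of $R$ into two nonempty sets $J,K$.

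For $\theta\ge0$, let $G_S(\theta)$ be the graph on $V\setminus S$ that has a clique on every such $R$ with $g_S(R)>\theta$, and no other edges. The graph loses edges as $\theta$ grows, and eventually has none. For distinct $y,y'\notin S$, and for $Z\subseteq V$ with $|Z|\ge2$, define
\begin{align*}
\link_S(y,y')&=\min\{\theta\ge0: y\text{ and }y'\text{ lie in different components of }G_S(\theta)\},\\
\bal(S,Z)&=\min\{\theta\ge0:\text{each component of }G_S(\theta)\text{ has at most }|Z|/2\text{ elements of }Z\}.
\end{align*}

\begin{algo}[$\Split(Y,Z)$, for $Z\subseteq Y\subseteq V$ with $|Z|\ge2$]
\leavevmode
\begin{enumerate}
\item Choose $S\subseteq V$ with $|S|\le b$ by the exponential mechanism with score $-\bal(S,Z)$.
\item Partition $Y\setminus S$ into singleton \emph{clusters}.
\item Repeat the following until \textsf{stop} is chosen. Run the exponential mechanism whose candidates are \textsf{stop}, with score $3\tau$, and all pairs $y,y'$ from different clusters, with score $\link_S(y,y')$. If a pair is chosen, merge its two clusters.
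\item If some cluster has more than $|Z|/2$ elements of $Z$, abort. Otherwise return $S$ and the clusters $Y_1,Y_2,\dots$
\end{enumerate}
\end{algo}

The next procedure returns a conditional distribution $Q(x_A\mid x_W)$. The variables in $A$ are to be generated, and those in $W$ are given.

\begin{algo}[$\Build(A,W)$, for disjoint $A,W\subseteq V$ with $A\ne\emptyset$]
\leavevmode
\begin{enumerate}
\item If $|A|=1$, let $S=A$ and let there be no clusters. Otherwise let $Z=A$ if $|W|\le3b$ and $Z=W$ if $|W|>3b$, and let $(S;Y_1,Y_2,\dots)\leftarrow\Split(A\cup W,Z)$.
\item Add Laplace noise of scale $2/\eps_0$ to the histogram of the variables $W\cup S$, and clip each noisy count to $[1,n]$. Normalize for each value of $x_W$ to get a table $q(x_{S\setminus W}\mid x_W)$.
\item For each $j$ put $A_j=A\cap Y_j$ and $W_j=S\cup(W\cap Y_j)$. If $A_j\ne\emptyset$, let $Q_j\leftarrow\Build(A_j,W_j)$.
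\item Return
\begin{equation}\label{eq:model}
Q(x_A\mid x_W)=\sum_{x_{S\setminus(A\cup W)}} q(x_{S\setminus W}\mid x_W)\prod_{j:A_j\ne\emptyset}Q_j(x_{A_j}\mid x_{W_j}).
\end{equation}
\end{enumerate}
\end{algo}

The learner outputs $\Build(V,\emptyset)$, represented by its recursion tree and its tables. If any split aborts, it outputs the uniform distribution instead. The variables summed over in \eqref{eq:model} are the hidden copies.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $\beta=1/n$. The learner uses $n\,(dk)^{O(w)}$ arithmetic operations. If $P$ is $\gamma$-balanced and has treewidth at most $w$, its output $Q$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item For $\eps_0=1$, we have $\E\,\KL(P\|Q)=\tO(d/n)$.
\item For $\eps_0=\eps/\sqrt{8m\ln(1/\delta)}$, the learner is $(\eps,\delta)$-private and
\[
\E\,\KL(P\|Q)=\tO\left(\frac dn+\min\left\{\frac{d^{1.5}}{\eps n},\ \frac{d^2}{\gamma\eps^2n^2}\right\}\right).
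\]
\item For $\eps_0=\eps/m$, the learner is $(\eps,0)$-private and $\E\,\KL(P\|Q)=\tO(d^2/(\eps n))$.
\end{enumerate}
Here $\tO$ hides $k^{5b}$ times a polynomial in $b$, $\log(dkn)$ and, in (ii), $\log(1/\delta)$. Privacy holds for all datasets.
\end{theorem}

\begin{remark}\label{rem:examples}
Suppose a Bayesian network has in-degree at most $a$ and its undirected graph has treewidth at most $t$. Adding to each bag the parents of its members shows that the distribution has treewidth less than $(a+1)(t+1)$. For polytrees $t=1$, and for chordal networks $t\le a$. Also, if each variable takes each value with probability at least $c$ given all the others, then $P$ is $c^{5b}$-balanced. This applies to Ising models whose fields and total interaction per variable are bounded.
\end{remark}

The theorem follows from two lemmas, proved in Sections~\ref{sec:privacy} and~\ref{sec:utility}. Matching lower bounds appear in Section~\ref{sec:lower}.

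\begin{lemma}\label{lem:privacy}
On every dataset, the learner makes at most $4d$ calls to \Build, each with $|W|\le4b$. It is an adaptive composition of at most $m$ mechanisms, each $(\eps_0,0)$-private.
\end{lemma}

\begin{lemma}\label{lem:utility}
Let $P$ be $\gamma$-balanced with treewidth at most $w$, and put $\xi=\min\{\tau,\tau^2/(\gamma n)\}$. With probability at least $1-\beta$,
\[
\KL(P\|Q)=O\left(k^{5b}\,d\log d\cdot\frac{(\Lambda+\xi)\ln n}{n}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy follows from Lemma~\ref{lem:privacy} and Fact~\ref{fact:dp}(c). In case (ii), the resulting parameter is at most $\eps/2+2m\eps_0^2\le\eps$.

The three choices of $\eps_0$ give $\tau=\tO(1)$, $\tO(\sqrt d/\eps)$ and $\tO(d/\eps)$, with no power of $k$ hidden. Lemma~\ref{lem:utility} therefore gives the stated errors with probability $1-1/n$. Every table entry is at least $1/(nk^b)$, so $\KL(P\|Q)\le4d\ln(nk^b)$ always. The failure event thus adds $\tO(d/n)$ to the expectation.

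There are $(dk)^{O(w)}$ counts and values $g_S(R)$. Each value of $\link$ or $\bal$ is found by computing connected components at $\theta=0$ and at the thresholds $g_S(R)$. This gives the running time.
\end{proof}

To see that the output supports exact inference, let each call create new variables for $S\setminus W$ and inherit those for $W$ from its parent. The product of all the tables is a distribution on at most $4bd$ variables. The sets $W\cup S$, placed on the recursion tree, form a tree decomposition of it with bags of size at most $5b$. Each $y\in V$ lies in $A\cap S$ in exactly one call, and $Q$ is the marginal on the $d$ variables created in this way.

\section{Privacy Analysis}\label{sec:privacy}

We use the function $f(x,y,z)=xy/z$ on the convex cone $\{0\le x,y\le z\}$, with $f(0,0,0)=0$. It is continuous, and its partial derivatives have absolute value at most $1$. Hence
\begin{equation}\label{eq:lip}
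|f(x,y,z)-f(x',y',z')|\le|x-x'|+|y-y'|+|z-z'|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
We first bound the sensitivities and then count the mechanisms.

\emph{Sensitivity.} Replacing a record changes each count by at most $1$. By \eqref{eq:lip}, it changes $M_{suv}$ by at most $3$. The map $\sigma\mapsto\sqrt{\Lambda(\sigma+\Lambda)}$ is $\frac12$-Lipschitz on $\sigma\ge0$. So $\mathrm{dev}$ has sensitivity at most $4+6\cdot2=16$, and the same holds for $g_S(R)$.

Consequently, if $G_S$ and $G'_S$ come from neighboring datasets, then $G'_S(\theta+16)\subseteq G_S(\theta)$ and $G_S(\theta+16)\subseteq G'_S(\theta)$ for all $\theta\ge0$. The properties that define $\link$ and $\bal$ are preserved when edges are removed. Both statistics therefore have sensitivity at most $16$.

The learner reads the data only through exponential mechanisms and noisy histograms. Each is $(\eps_0,0)$-private, and each is specified by the outputs of the earlier ones.

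\emph{Counting.} Step~4 of \Split\ enforces the following on every dataset. The children of a call with $|W|\le3b$ have $|A_j|\le|A|/2$ and $|W_j|\le4b$. The children of a call with $3b<|W|\le4b$ have $|W_j|\le b+|W|/2\le3b$. So $|W|\le4b$ throughout, and $|A|$ at least halves from any call to its grandchildren.

The calls whose set $A$ contains a given variable lie on one path of the recursion tree. For each $i\ge0$, at most two of them have $2^i\le|A|<2^{i+1}$. The sizes $|A|$ in this range therefore sum to at most $2d$, and there are at most $2d/2^i$ such calls. Summing over $i$, there are at most $4d$ calls, and
\begin{equation}\label{eq:size}
\sum_{\text{calls}}(|A|+|W|+2)\le2d(\log_2d+1)+4d(4b+2)\le m.
\end{equation}
A call uses one histogram, at most one mechanism to choose $S$, and at most $|A|+|W|$ mechanisms in the merging loop. By \eqref{eq:size}, the total is at most $m$.
\end{proof}

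\section{Utility}\label{sec:utility}

Let $\mathcal G$ be the event that all of the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item $|\sqrt{N_r}-\sqrt{np_r}|\le\sqrt\Lambda$ for every assignment $r$ to at most $5b$ variables.
\item Every exponential mechanism chooses a score within $\tau$ of the maximum.
\item Every Laplace noise has absolute value at most $\tau$.
\end{enumerate}
The KL divergence between Bernoulli distributions with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$. By the Chernoff bound, (G1) fails for a given $r$ with probability at most $2e^{-\Lambda}$. There are at most $(dk+1)^{5b}$ assignments $r$, so (G1) fails with probability at most $\beta/2$. Each mechanism has at most $(dk+1)^{5b}$ candidates or cells. Given the past, it violates (G2) or (G3) with probability at most $\beta/(4m)$. Thus $\Pr[\mathcal G]\ge1-\beta$.

The following claim collects what we need about the tests and the tables. Its proof is a calculation, which we give in Appendix~\ref{app:claim}.

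\begin{claim}\label{claim:tests}
Let $\eta=c_0\,k^{3b}(\Lambda+\xi)\ln(n)/n$, where $c_0$ is a sufficiently large absolute constant. On $\mathcal G$:
\begin{enumerate}[label=(\alph*)]
\item If $I(J;K\mid S)=0$, then $\mathrm{dev}(J,K\mid S)=0$.
\item If $\mathrm{dev}(J,K\mid S)\le4\tau$, then $I(J;K\mid S)\le\eta$.
\item Every table satisfies $\E_X\ln\dfrac{P(X_{S\setminus W}\mid X_W)}{q(X_{S\setminus W}\mid X_W)}\le k^{2b}\eta$.
\end{enumerate}
\end{claim}

The next lemma is the main step. Its hypothesis concerns all the variables, while its bound depends only on $|Y|$.

\begin{lemma}\label{lem:local}
Let $P$ have treewidth at most $w$, let $S\subseteq V$, and let $V_1,V_2,\dots$ partition $V\setminus S$. Suppose that every $R\subseteq V\setminus S$ with $|R|\le2b$ that meets more than one part can be partitioned into nonempty sets $J,K$ with $I(J;K\mid S)\le\eta$. Then for every $Y\subseteq V$,
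\[
F(Y):=\sum_cH(Y\cap V_c\mid S)-H(Y\mid S)\le4b\,|Y|\,\eta .
\]
\end{lemma}

\begin{proof}
By subadditivity of entropy, $F\ge0$. Also $F(R)=F(R\setminus S)$. Adding a variable $y\in V_c$ to a set $R$ increases $F$ by
\[
H\big(y\mid(R\cap V_c)\cup S\big)-H(y\mid R\cup S)\ge0,
\]
so $F$ is monotone.

\emph{Small sets.} We show by induction that $F(R)\le(|R|-1)\eta$ for every nonempty $R\subseteq V\setminus S$ with $|R|\le2b$. If $R$ lies in one part, then $F(R)=0$. Otherwise take $J,K$ from the hypothesis. Then
\[
H(R\mid S)\ge H(J\mid S)+H(K\mid S)-\eta,\qquad
H(R\cap V_c\mid S)\le H(J\cap V_c\mid S)+H(K\cap V_c\mid S).
\]
Hence $F(R)\le F(J)+F(K)+\eta\le(|R|-1)\eta$. In particular,
\begin{equation}\label{eq:small}
F(R)\le2b\eta\qquad\text{for every }R\subseteq V\text{ with }|R|\le2b.
\end{equation}

\emph{Enlarging $Y$.} Assume $Y\ne\emptyset$, and root the tree decomposition $T$ of $P$. For each $y\in Y$ mark one node whose bag contains $y$. Then mark the lowest common ancestor of every two marked nodes. The resulting set is closed under lowest common ancestors and has $\ell\le2|Y|-1$ nodes. List them as $t_1,\dots,t_\ell$, with ancestors before descendants, so that $t_1$ is an ancestor of all the others. Write $C_i=C_{t_i}$. For $i\ge2$, let $t'_i$ be the nearest marked proper ancestor of $t_i$, and let $B_i$ be its bag. Put $B_1=\emptyset$ and $U=C_1\cup\dots\cup C_\ell\supseteq Y$.

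Fix $i\ge2$, and consider the component of $T-t'_i$ that contains $t_i$. Let $t$ be a marked node in this component. The lowest common ancestor of $t$ and $t_i$ is marked and lies strictly below $t'_i$, so it must be $t_i$. Thus $t$ is $t_i$ or a descendant of $t_i$, and none of $t_1,\dots,t_{i-1}$ lies in this component.

By Fact~\ref{fact:markov}(a), $X_{C_i}$ is independent of $X_{C_1\cup\dots\cup C_{i-1}}$ given $X_{B_i\cup S}$. Since $B_i$ is one of the earlier bags, the chain rule gives
\[
H(U\mid S)=\sum_{i=1}^{\ell}\big[H(C_i\cup B_i\mid S)-H(B_i\mid S)\big].
\]
For each part $V_c$ we apply the chain rule to $U\cap V_c$. Dropping conditions can only increase entropy, so
\[
H(U\cap V_c\mid S)\le\sum_{i=1}^{\ell}\big[H((C_i\cup B_i)\cap V_c\mid S)-H(B_i\cap V_c\mid S)\big].
\]
Sum this over $c$ and subtract the preceding equality. As $|C_i\cup B_i|\le2b$, inequality \eqref{eq:small} yields
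\[
F(Y)\le F(U)\le\sum_{i=1}^{\ell}\big[F(C_i\cup B_i)-F(B_i)\big]\le\ell\cdot2b\eta\le4b\,|Y|\,\eta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:split}
On $\mathcal G$, no call to $\Split(Y,Z)$ aborts, and every such call returns a set $S$ and clusters $Y_j$ with
\[
\sum_jH(Y_j\mid S)-H(Y\mid S)\le4b\,|Y|\,\eta .
\]
\end{lemma}

\begin{proof}
Let $t$ be the node given by Fact~\ref{fact:markov}(b) for $Z$. Suppose that $R\subseteq V\setminus C_t$ has size at most $2b$ and meets more than one side of $t$. Let $J$ be its intersection with one of these sides, and let $K=R\setminus J$. Then $I(J;K\mid C_t)=0$, so $g_{C_t}(R)=0$ by Claim~\ref{claim:tests}(a). Every component of $G_{C_t}(0)$ therefore lies within one side, and $\bal(C_t,Z)=0$.

By (G2), the chosen set has $\bal(S,Z)\le\tau$. So each component of $G_S(\tau)$ contains at most $|Z|/2$ elements of $Z$. Since \textsf{stop} is always a candidate, every merged pair has $\link_S\ge2\tau>\tau$, and is therefore connected in $G_S(\tau)$. Each cluster thus stays within a component of $G_S(\tau)$, and the call does not abort.

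When \textsf{stop} is chosen, (G2) shows that all pairs from different clusters have $\link_S\le4\tau$. Let $V_1,V_2,\dots$ be the components of $G_S(4\tau)$. Each of them meets at most one cluster, so each cluster is a union of sets $Y\cap V_c$. By subadditivity,
\[
\sum_jH(Y_j\mid S)\le\sum_cH(Y\cap V_c\mid S).
\]
A set $R\subseteq V\setminus S$ with $|R|\le2b$ that meets two components has $g_S(R)\le4\tau$. By Claim~\ref{claim:tests}(b), the components satisfy the hypothesis of Lemma~\ref{lem:local}, and that lemma gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
Fix an execution in $\mathcal G$. For a call $\Build(A,W)$ that returns $Q$, define
\[
\err(A,W)=\E_X\ln\frac{P(X_A\mid X_W)}{Q(X_A\mid X_W)} .
\]
For each $x_W$, the summand in \eqref{eq:model} is a distribution on the variables $(A\cup S)\setminus W$, and $Q(\cdot\mid x_W)$ is its marginal on $A$. Marginalizing does not increase KL divergence, so
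\[
\err(A,W)\le\E_X\ln\frac{P(X_{S\setminus W}\mid X_W)\;P(X_{A\setminus S}\mid X_{W\cup S})}{q(X_{S\setminus W}\mid X_W)\;\prod_jQ_j(X_{A_j}\mid X_{W_j})}.
\]
On the right, the hidden copies are evaluated at the true coordinates of $X$. In particular, $-\E_X\ln Q_j(X_{A_j}\mid X_{W_j})=\err(A_j,W_j)+H(A_j\mid W_j)$. Together with Claim~\ref{claim:tests}(c), this gives
\begin{equation}\label{eq:rec}
\err(A,W)\le k^{2b}\eta+\sum_j\err(A_j,W_j)+\Big[\sum_jH(A_j\mid W_j)-H(A\mid W\cup S)\Big],
\end{equation}
where terms with $A_j=\emptyset$ are zero.

If $|A|=1$, the bracket vanishes. Otherwise put $Y=A\cup W$. We have
\begin{align*}
\sum_jH(A_j\mid W_j)&=\sum_j\big[H(Y_j\mid S)-H(W\cap Y_j\mid S)\big]\le\sum_jH(Y_j\mid S)-H(W\mid S),\\
H(A\mid W\cup S)&=H(Y\mid S)-H(W\mid S).
\end{align*}
By Lemma~\ref{lem:split}, the bracket is at most $4b(|A|+|W|)\eta$. Summing \eqref{eq:rec} over the at most $4d$ calls and using \eqref{eq:size},
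\[
\KL(P\|Q)=\err(V,\emptyset)\le(4dk^{2b}+4bm)\,\eta .
\]
Since $b^2\le k^{2b}$, we have $bm=O(k^{2b}d\log d)$. Substituting $\eta$ proves the lemma.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The rates of Theorem~\ref{thm:main} are necessary already for binary variables on a known star, and for learners that may output any distribution. We place a hard instance behind a rare value of the center of the star. Parts (i) and (ii) then use the fingerprinting method \citep{BUV14,KLSU19} in its score-function form \citep{CWZ23}, and part (iii) is a packing argument.

\begin{theorem}\label{thm:lower}
Let $k=2$, $\eps\le1$ and $0\le\gamma\le\frac12\,4^{-5b}$. The \emph{risk} of a learner is the supremum of $\E\,\KL(P\|Q)$ over all $\gamma$-balanced $P$ of treewidth at most one.
\begin{enumerate}[label=(\roman*)]
\item Every learner has risk $\Omega(d/n)$.
\item If $n\ge2\sqrt d/\eps$ and $\delta\le1/(16n)$, every $(\eps,\delta)$-private learner has risk
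$\Omega\big(\min\big\{\frac{d^{1.5}}{\eps n},\frac{d^2}{4^{5b}\gamma\eps^2n^2}\big\}\big)$.
\item If $\gamma=0$ and $n\ge d/\eps$, every $(\eps,0)$-private learner has risk $\Omega(d^2/(\eps n))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=d-1$, and write a record as $(h,y)\in\{0,1\}\times\{\pm1\}^\ell$. We may assume that the risk is finite, so that the conditionals of $Q$ used below are almost surely defined.

For $p\in(0,\frac12]$ and $\mu\in[-\frac12,\frac12]^\ell$, define $P_\mu$ as follows. The bit $h$ equals $1$ with probability $p$. Given $h$, the $y_i$ are independent with means $h\mu_i$. This distribution factorizes over a star and is $(p\,4^{-5b})$-balanced.

Let $x^1,\dots,x^n$ be the records and $Q$ the output. Draw a fresh $y^*$ from $P_\mu(\cdot\mid h=1)$. Let $\hat\mu_i$ be the mean of $y_i$ under $Q$ given $h=1$ and $y_{<i}=y^*_{<i}$, clipped to $[-\frac12,\frac12]$. Put $z=\hat\mu-\mu$. The chain rule and Pinsker's inequality give
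\[
\KL(P_\mu\|Q)\ge\tfrac p2\,\E_{y^*}\|z\|_2^2 .
\]
Draw the $\mu_i$ independently with density $\nu(u)=2\cos^2(\pi u)$ on $[-\frac12,\frac12]$, and let $\rho=\E\|z\|_2^2$, averaged over everything. If $p\ge4^{5b}\gamma$, the risk is at least $p\rho/2$.

The score $s_i(h,y)=\partial_{\mu_i}\ln P_\mu(h,y)=hy_i/(1+\mu_iy_i)$ satisfies $|s_i|\le2h$. Given $h=1$, the $s_i$ are independent, with mean zero and variance at most $4/3$. The law of $y^*_{<i}$ does not depend on $\mu_i$, so
\[
\sum_{j=1}^n\E_\mu[z_is_i(x^j)]=\partial_{\mu_i}\E_\mu[\hat\mu_i]=1+\partial_{\mu_i}\E_\mu[z_i].
\]
The density $\nu$ vanishes at $\pm\frac12$ and satisfies $\int(\nu')^2/\nu=4\pi^2$. Averaging over $\mu$, integrating by parts and applying Cauchy--Schwarz, we get
\[
\Gamma:=\sum_{j=1}^n\E\langle z,s(x^j)\rangle=\ell-\sum_{i=1}^{\ell}\E\Big[z_i\frac{\nu'(\mu_i)}{\nu(\mu_i)}\Big]\ge\ell-2\pi\sqrt{\ell\rho}.
\]
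Therefore
\begin{equation}\label{eq:either}
\rho\ge\ell/(16\pi^2)\qquad\text{or}\qquad\Gamma\ge\ell/2 .
\end{equation}

\emph{Proof of (i).} By Cauchy--Schwarz, $\Gamma\le\sqrt{\rho\cdot4np\ell/3}$. With $p=\frac12$, either case of \eqref{eq:either} gives $\rho=\Omega(\ell/n)$.

\emph{Proof of (ii).} Fix $j$. Let $z'$ be defined like $z$, after replacing $x^j$ by an independent record. Put $a=\langle z,s(x^j)\rangle$ and $a'=\langle z',s(x^j)\rangle$. Given $\mu$, the vector $z'$ is independent of $x^j$. Hence $\E a'=0$ and $\E|a'|\le p\sqrt{4\rho/3}$.

Both $a$ and $a'$ vanish unless $x^j$ has $h=1$, and both are bounded by $2\ell$ in absolute value. Condition on $\mu$, on $y^*$ and on the two datasets, apply privacy to the positive and negative parts, and then average. This yields
\[
\E a\le e^{\eps}\,\E a'_+-e^{-\eps}\,\E a'_-+4\delta\ell p=\sinh(\eps)\,\E|a'|+4\delta\ell p\le2\eps p\sqrt\rho+4\delta\ell p .
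\]
Summing over $j$ gives $\Gamma\le2\eps np\sqrt\rho+\ell/4$. Choose $p=\max\{4^{5b}\gamma,\sqrt\ell/(\eps n)\}\le\frac12$. Then $\ell^2/(\eps np)^2\le\ell$, so either case of \eqref{eq:either} gives $\rho\ge\ell^2/(4\pi\eps np)^2$. The risk is thus $\Omega(\ell^2/(p\eps^2n^2))$, as claimed.

\emph{Proof of (iii).} For $v\in\{\pm1\}^\ell$, let $P^v$ give probability $p$ to $(1,v)$ and probability $1-p$ to a fixed record $x^0$ with $h=0$. This distribution also factorizes over a star. Let $\bar Q(v)$ be the expectation of $Q(v\mid h=1)$ when all $n$ records equal $x^0$, and fix $v$ with $\bar Q(v)\le2^{-\ell}$.

On a dataset in which $i$ records differ from $x^0$, Jensen's inequality and $i$ applications of privacy give
\[
\E\ln Q(v\mid h=1)\le\ln\E\,Q(v\mid h=1)\le\eps i-\ell\ln2.
\]
By the chain rule, $\KL(P^v\|Q)\ge-p\ln Q(v\mid h=1)$. The risk is therefore at least $p(\ell\ln2-\eps np)$. Taking $p=\ell\ln2/(2\eps n)$ completes the proof.
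\end{proof}

\appendix
\section{Proof of Claim~\ref{claim:tests}}\label{app:claim}

Assume $\mathcal G$ throughout. We begin with two estimates.

\paragraph{From counts to square roots.}
Let $N=N_r$ for an assignment $r$ to at most $5b$ variables, let $M\ge0$, and put $\sigma=N+M$. We show that
\begin{equation}\label{eq:sqrt}
|N-M|\le4\tau+6\sqrt{\Lambda(\sigma+\Lambda)}\quad\Longrightarrow\quad(\sqrt N-\sqrt M)^2\le150(\Lambda+\xi).
\end{equation}
Since $(\sqrt N-\sqrt M)^2\le\sigma$, we may assume $\sigma>\Lambda$. Then $(N-M)^2\le32\tau^2+144\Lambda\sigma$, and so
\[
(\sqrt N-\sqrt M)^2\le\min\Big\{\sigma,\frac{(N-M)^2}{\sigma}\Big\}\le144\Lambda+\min\Big\{\sigma,\frac{32\tau^2}{\sigma}\Big\}\le144\Lambda+6\tau .
\]
This proves \eqref{eq:sqrt} when $\xi=\tau$. Suppose instead that $\xi=\tau^2/(\gamma n)$. If $\gamma n\ge4\Lambda$, then (G1) gives $\sigma\ge N\ge\gamma n/4$, so $32\tau^2/\sigma\le128\xi$. If $\gamma n<4\Lambda$, then $\tau\le\Lambda+\tau^2/(4\Lambda)\le\Lambda+\xi$. In both cases \eqref{eq:sqrt} follows.

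\paragraph{From square roots to KL divergence.}
Let $\phi(p,p')=p\ln(p/p')-p+p'\ge0$, with $0\ln0=0$ and $\phi(0,0)=0$. If $p\le4p'$ and $p'>0$, the inequality $\ln x\le x-1$ gives
\[
\phi(p,p')\le(p-p')^2/p'\le9(\sqrt p-\sqrt{p'})^2.
\]
If $p>4p'$, then $\phi(p,p')\le p\ln(p/p')$ and $p\le4(\sqrt p-\sqrt{p'})^2$. We deduce that whenever $p\le1$ and $p'\ge\min\{p^2,1/n\}$,
\begin{equation}\label{eq:phi}
\phi(p,p')\le(9+4\ln n)(\sqrt p-\sqrt{p'})^2+\frac{\ln n}{n}.
\end{equation}
Indeed, this is immediate if $p\le\max\{4,n\}\,p'$. Otherwise $p'<1/n$, so $p'\ge p^2$, and hence $n<p/p'\le1/p$. Then $\phi(p,p')\le p\ln(1/p)\le(\ln n)/n$, because $p<1/n\le1/3$.

\paragraph{Parts (a) and (b).}
Fix $s,u,v$ and write $N=N_{suv}$, $M=M_{suv}$, $p=p_{suv}$ and $p'=f(p_{su},p_{sv},p_s)$. We have
\[
\sqrt M=f\big(\sqrt{N_{su}},\sqrt{N_{sv}},\sqrt{N_s}\big),\qquad
\sqrt{np'}=f\big(\sqrt{np_{su}},\sqrt{np_{sv}},\sqrt{np_s}\big).
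\]
By (G1) and \eqref{eq:lip},
\begin{equation}\label{eq:close}
|\sqrt N-\sqrt{np}|\le\sqrt\Lambda,\qquad|\sqrt M-\sqrt{np'}|\le3\sqrt\Lambda .
\end{equation}

If $I(J;K\mid S)=0$, then $p=p'$ for all $s,u,v$. Hence $|N-M|\le4\sqrt\Lambda(\sqrt N+\sqrt M)\le6\sqrt{\Lambda(N+M)}$, which proves (a).

If $\mathrm{dev}(J,K\mid S)\le4\tau$, then \eqref{eq:sqrt} and \eqref{eq:close} give $(\sqrt p-\sqrt{p'})^2=O((\Lambda+\xi)/n)$. Both $p$ and $p'$ sum to one over the at most $k^{3b}$ triples $(s,u,v)$, so $I(J;K\mid S)=\sum_{s,u,v}\phi(p,p')$. Moreover $p'\ge p^2$, since $p_{su},p_{sv}\ge p$ and $p_s\le1$. Summing \eqref{eq:phi} proves (b).

\paragraph{Part (c).}
For an assignment $r$ to $W\cup S$, let $M_r\in[1,n]$ be the clipped noisy count, and put $p'_r=M_r/n\ge1/n$. By (G3), $|M_r-N_r|\le\tau+1\le4\tau$. So \eqref{eq:sqrt} and (G1) give $(\sqrt{p_r}-\sqrt{p'_r})^2=O((\Lambda+\xi)/n)$.

For an assignment $a$ to $W$, let $p'_a$ be the sum of $p'_r$ over the extensions $r$ of $a$. The table has entries $p'_r/p'_a$, and therefore
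\[
\E_X\ln\frac{P(X_{S\setminus W}\mid X_W)}{q(X_{S\setminus W}\mid X_W)}=\sum_r\phi(p_r,p'_r)-\sum_a\phi(p_a,p'_a)\le\sum_r\phi(p_r,p'_r).
\]
The last sum has at most $k^{5b}$ terms. By \eqref{eq:phi} it is $O(k^{5b}(\Lambda+\xi)\ln(n)/n)$, which is at most $k^{2b}\eta$ when $c_0$ is large enough. \qed

\end{document}
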